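\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\exc}{\operatorname{ex}}
\newcommand{\cI}{\mathcal I}
\newcommand{\prune}{\textsf{Prune}}
\newcommand{\answer}{\textsf{Answer}}
\newcommand{\settle}{\textsf{Settle}}

\title{Limits of Covering-Code Local Search for $k$-SAT:\\ Lower Bounds for Blocks and Ball Search at Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
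We prove unconditional lower bounds for deterministic local search for $k$-SAT, for every sufficiently large fixed $k$. Algorithms in this family select variable-disjoint blocks of clauses, cover the assignments that satisfy them by Hamming balls, and search each ball. We show that there are unsatisfiable $k$-CNFs on $n$ variables for which every ball $B$, whatever its center and radius, needs a backtracking tree with $|B|\,2^{-O(n/k)}$ leaves. Hence, for any blocks of at most $n/4$ variables each and any cover, the trees have total size at least $2^{(1-O(1/k))n}$. This matches the known upper bound up to the constant in $O(1/k)$. We also treat searches that interleave branching, covering and block steps, including the Moser--Scheder search and the recent algorithm of Cui, Liu and Yu. For these we prove the bound $2^{(1-O(\log k/k))n}$, provided that blocks have at most $n/k^4$ clauses and the block steps on each path have total weight $O(n/k)$. A step whose largest block has $b$ clauses has weight $\log(4b)$.
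\end{abstract}

\section{Introduction}

In $k$-SAT we must decide whether a CNF formula with $n$ variables and at most $k$ literals per clause is satisfiable. A method with cost $2^{(1-\varepsilon)n}$ is said to have \emph{savings} $\varepsilon$. For more than twenty years, the fastest deterministic methods for general $k$ used local search around the words of a covering code. All of them have savings $\Theta(1/k)$.

Each improvement in this line changed one of three components: the clause structures that restrict the search space, the code, or the search inside a ball. We ask whether better choices of these components can raise the order of the savings. When the balls are searched by backtracking, the answer is no, even if all three are chosen optimally for the input.

\subsection{Brief Review of Local Search and Its Limits}

Sch\"oning's random walk~\cite{Sch} has exponential base $2-2/k$. Dantsin et al.~\cite{DGH} replaced its random starting points by a covering code and its walk by backtracking, obtaining the base $2-2/(k+1)$. Moser and Scheder~\cite{MS} recovered $2-2/k$ by moving the center of the ball during the search. Disjoint clauses~\cite{HSSW,MTY} and chains of clauses~\cite{Liu} then served to shrink the space that has to be covered.

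Lower bounds are known for particular local search heuristics~\cite{Hir} and for PPSZ~\cite{PST,ST}. Pure backtracking corresponds to tree-like resolution, and has been studied under an optimal choice of branching variables. Its savings were bounded by $O(k^{-1/8})$ in~\cite{PI}, by $\widetilde O(k^{-1/4})$ in~\cite{BI}, and by $\widetilde O(k^{-1/3})$ in~\cite{BT}. These are the published results closest to ours. They do not address a search that may abandon a branch when it leaves a ball.

Local search can beat $1/k$ on natural inputs. Lincoln and Yedidia~\cite{LY} obtained savings $\Omega(\log^2k/k)$ for random formulas near the satisfiability threshold.

\subsection{The Work of Cui, Liu and Yu}

Cui, Liu and Yu~\cite{CLY} join chains into larger structures called blocks. Their algorithm either enumerates assignments to the blocks, which lowers the clause width, or covers the solutions of the blocks by balls. The cost of the second option is governed by the \emph{characteristic values} of the blocks. They report the base $1.32736$ for $3$-SAT and improved bases for larger $k$, and they propose richer clause structures as the next step.

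\subsection{Our Contribution}

We determine how far this program can go for large $k$. We allow blocks of any shape, covers that depend on the formula, and a separate optimal branching strategy in every ball. Finding these objects costs nothing in our model. A branch is also finished for free once its formula has become a $3$-CNF.

\paragraph{Scope.}
The hard formulas are unsatisfiable and are obtained by the probabilistic method. Our constants are very large, so the results say nothing about small $k$. The models do not include clause learning or algebraic reasoning.

\paragraph{Relation to the reported refutation of ETH.}
Subexponential algorithms for $k$-SAT have recently been reported~\cite{OAI}; see also~\cite[Theorem 2.2]{KKN}. Our proofs use no complexity assumption. They show that such running times are out of reach for the searches studied here.

\subsection{Our Concrete Results}

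A \emph{search tree} for a ball branches on variables. It may end a branch when a clause is falsified, when the branch has left the ball, or when only a $3$-CNF remains. An \emph{instance} $\cI$ is a family of variable-disjoint sets of clauses, called \emph{blocks}. We write $\sat(\cI)\subseteq\{0,1\}^n$ for the set of assignments satisfying all of them.

There is an absolute constant $K$ with the following property. For every $k\ge K$ and infinitely many $n$, there is an unsatisfiable $k$-CNF $F$ on $n$ variables for which the next three theorems hold.

\begin{theorem}[Every ball is hard]\label{thm:ball}
For every Hamming ball $B\subseteq\{0,1\}^n$, every search tree for $B$ has at least $|B|\,2^{-Kn/k}$ leaves.
\end{theorem}

The algorithms above use radius about $n/k$, where $|B|=2^{\Theta(n\log k/k)}$. At this radius the theorem gives the exponent of the optimal tree up to a factor $1-O(1/\log k)$.

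\begin{theorem}[Blocks and covering codes]\label{thm:cover}
Let $\cI$ be an instance of $F$ whose blocks have at most $n/4$ variables each. If balls $B_1,\dots,B_t$ cover $\sat(\cI)$, then any search trees for these balls have at least $2^{(1-K/k)n}$ leaves in total.
\end{theorem}

By~\cite{DGH}, total size $(2-2/(k+1))^n\operatorname{poly}(n)$ is possible for every unsatisfiable $k$-CNF, even without blocks. So the optimal savings in this model are $\Theta(1/k)$.

A \emph{search graph} (Definition~\ref{def:graph}) may branch, select blocks and cover by new balls in any order, and may reuse subproblems. A step whose largest block has $b$ clauses has weight $\log(4b)$. Steps without blocks have weight zero.

\begin{theorem}[Interleaved searches]\label{thm:graph}
Suppose that in a search graph for $F$ every block has at most $n/k^4$ clauses and every path has weight at most $\tau$. Then the graph has at least $2^{\,n-K(n/k+\tau)\log k}$ nodes.
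\end{theorem}

The algorithms of~\cite{MS,Liu,CLY} give search graphs with $\tau=O(n/k)$; see Section~\ref{sec:overview}. We do not know whether the factor $\log k$ is necessary. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Model & Savings achieved & Limit proved here\\
\hline\hline
Blocks, one cover, search trees & $\Omega(1/k)$ \cite{DGH} & $O(1/k)$\\
\hline
Search graphs as in Theorem~\ref{thm:graph}, $\tau=O(n/k)$ & $\Omega(1/k)$ \cite{MS} & $O(\log k/k)$\\
\hline
\end{tabular}
\caption{Worst-case savings as $k\to\infty$.}
\label{tab}
\end{table}

When $B$ is the whole cube, Theorem~\ref{thm:ball} bounds the savings of tree-like resolution by $O(1/k)$. Smaller balls are our subject, and they raise a further difficulty. Fixing $\Theta(n/k)$ answers costs an adversary a factor $2^{\Theta(n/k)}$ in the cube. In a ball of radius $n/k$ it can cost the entire volume.

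\subsection{Our Main Technique}

We use a pigeonhole formula with $N\approx 2n/k$ pigeons. Each pigeon owns about $k/2$ variables, and a random table maps their values to a hole. A $2^{-O(N)}$ fraction of all assignments place every pigeon but one correctly. The remaining pigeon is the \emph{defect}.

An adversary answers queries from such an assignment. Before the defect is exposed, it takes the hole of another pigeon, which becomes the new defect. Three ideas keep the total loss at $O(N)$ bits.

First, a typical move puts five disagreements with the center at \emph{random} positions. The entropy of these positions pays for the radius they use. Second, the adversary works at several scales. It waits until a pigeon has few free variables when many targets remain, and moves earlier only when targets are scarce. Third, an Efron--Stein argument shows that a decision tree can rarely steer a pigeon into a subcube with few useful moves. Such subcubes may exist, so we cannot simply exclude them by a union bound.

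Several ingredients are standard. Pigeonhole formulas on expanders appear in~\cite{BW}, adversaries for tree size in~\cite{PI}, and the removal of non-expanding sets in~\cite{AHI}. We also use short augmenting paths in expanders~\cite{Mot} and the estimate $N!/N^N\ge e^{-N}$ familiar from color coding~\cite{AYZ}.

\section{Preliminaries}

\subsection{Notations}

\paragraph{Balls.}
Logarithms are binary, $\dist$ is Hamming distance, and $B(z,r)=\{x:\dist(x,z)\le r\}$. The \emph{excess} of $x$ is $\exc_{z,r}(x)=\max\{0,\dist(x,z)-r\}$.

\paragraph{Partial Assignments.}
Variables not assigned by $\rho$ are \emph{free}. Given a center $z$, a \emph{flip} of $\rho$ is an assigned variable on which $\rho$ differs from $z$. We call $\rho$ \emph{decided} if $F|\rho$ contains the empty clause or has no clause with more than three literals.

\paragraph{Biased Measure.}
Under $\nu_{z,\delta}$, each variable independently differs from $z$ with probability $\delta$. The measure of a partial assignment is that of its set of extensions. We identify a node of a decision tree with its partial assignment.

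\subsection{Search Trees and Search Graphs}

\begin{definition}[Search Tree]
A \emph{search tree} for $B(z,r)$ is a decision tree on the variables of $F$ in which every leaf is decided or has more than $r$ flips.
\end{definition}

\begin{definition}[Search Graph]\label{def:graph}
A \emph{search graph} is a finite rooted acyclic digraph whose nodes have labels $(\rho,z,r)$ with $r\in\mathbb Z$. At the root, $\rho$ is empty and $r=n$. Each node has one of three types.
\begin{enumerate}
\item At a \emph{leaf}, $\rho$ is decided or has more than $r$ flips.
\item A \emph{branch node} has two children, which assign the two values to one free variable and keep $z$ and $r$.
\item A \emph{cover node} has an instance $\cI$ of $F|\rho$, possibly empty, and children $(\rho,z_j,r_j)$. Every $x$ that extends $\rho$ and satisfies $\cI$ must obey
\begin{equation}\label{eq:cover}
\min_j\exc_{z_j,r_j}(x)\le\exc_{z,r}(x).
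\end{equation}
\end{enumerate}
A cover node whose largest block has $b\ge1$ clauses has weight $\log(4b)$. All other nodes have weight zero. The weight of a path is the sum over its nodes.
\end{definition}

\subsection{The Hard Formula}

Throughout, $c=10^8$, the integer $\ell=\lfloor k/2\rfloor$ exceeds a sufficiently large absolute constant, and $N$ is a power of $4$ that is sufficiently large in terms of $\ell$. Put $n=\ell N$, so that $N\le3n/k$.

There are $N$ pigeons and $N$ holes, and hole $N$ is forbidden. Pigeon $p$ owns $\ell$ variables, whose joint value is $x_p\in\{0,1\}^\ell$. For every $y\in\{0,1\}^\ell$ fix a permutation $\pi_y$ of $[N]$. With value $y$, pigeon $p$ sits in hole $f_p(y)=\pi_y(p)$. The clauses of $F$ are
\[
\begin{aligned}
&(x_p\ne y) &&\text{whenever } f_p(y)=N,\\
&(x_p\ne y)\lor(x_q\ne y') &&\text{whenever } p\ne q\text{ and } f_p(y)=f_q(y').
\end{aligned}
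\]
They have at most $2\ell\le k$ literals, and $F$ is unsatisfiable. An assignment $\alpha$ is a \emph{matching} if $h(p):=f_p(\alpha_p)$ is a bijection from pigeons to holes.

\begin{definition}[Scales]
Given an integer \emph{unit} $\sigma$ with $2\le\sigma\le\ell/c$, put
\[
w_i=c\sigma2^i,\qquad \eta_i=4^{-i-2},\qquad s_i=\eta_iN .
\]
The \emph{scales} are $i=0,\dots,m$, where $m$ is the largest index with $w_m\le\ell$. Note that $s_m\ge N/\ell^2$.
\end{definition}

\begin{definition}[Views]
A \emph{view} of pigeon $p$ is a subcube $Q\subseteq\{0,1\}^\ell$ with a point $y\in Q$. Its \emph{options} are the points of $Q$ at distance exactly $5$ from $y$.

Let $H$ be a set of $s_i$ holes. The view is \emph{$(i,H)$-poor} if $\dim Q\ge w_i$ and $f_p$ maps less than an $\eta_i/2$ fraction of its options into $H$. A family of views is \emph{poor} if, for some scale $i$ and some such $H$, it contains $(i,H)$-poor views of at least $s_i/\sigma$ different pigeons.
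\end{definition}

A partial assignment leaves each pigeon a subcube $Q_p$ of values. A \emph{half} of a subcube is obtained by fixing one more variable. Given a node $v$ of a decision tree, collect for every $p$ all views $(Q,y)$ in which $Q$ is $Q_p$ or a half of $Q_p$ at some node of the path to $v$. We call $v$ \emph{poor} if the resulting family is poor.

\begin{lemma}[Choice of the Formula]\label{lem:formula}
The permutations can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] Join $p$ to every hole $f_p(y)$. Every set of $t\le N/3$ pigeons, or of $t\le N/3$ holes, has at least $2t$ neighbors.
\item[(b)] For every $z$ and $\delta\in[100/\ell,1/2]$, the matchings $\alpha$ with $|\dist(\alpha,z)-\delta n|\le3N$ have $\nu_{z,\delta}$-measure at least $2^{-7N}$.
\item[(c)] Let $\delta\in[2c/\ell,1/2]$ with $\delta n\in\mathbb Z$, and let $\sigma=\lceil1/\delta\rceil$. For every $z$ and every decision tree, $\sum_{v\text{ poor}}\nu_{z,\delta}(v)\le2^{-c^2N}$.
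\item[(d)] Let $\sigma=\lceil\log\ell\rceil$. The family of all views $(Q,\alpha_p)$, over all pigeons $p$ and all $Q\ni\alpha_p$, is poor for at most $2^{n-c^2N}$ assignments $\alpha$.
\end{enumerate}
\end{lemma}

We prove this in Appendix~\ref{app:formula} and fix such a formula from now on. By (b) with $\delta=1/2$, there are at least $2^{n-7N}$ matchings.

\section{Warmup: A Limit on Characteristic Values}

In this section we introduce moves and use them to show that blocks cannot shrink the search space much.

\subsection{Moving the Defect}

Fix a matching $\alpha$ and start with $x=\alpha$. The pigeon in hole $N$ is the \emph{defect}, and all pigeons are \emph{unspent}. In a \emph{move}, the defect $p$ receives a value $y$ with $f_p(y)=h(q)$, where $q\ne p$ is unspent. Then $p$ becomes \emph{spent} and $q$ becomes the defect. The map $h$ always refers to $\alpha$.

Unspent pigeons keep their values from $\alpha$. The pigeons other than the defect always occupy distinct allowed holes. Therefore
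\begin{equation}\label{eq:defect}
\text{every clause falsified by $x$ contains all variables of the defect.}
\end{equation}
After a move from $p$ to $q$, the only falsified clause is on the pair $p,q$.

The \emph{full digraph} has an arc from $p$ to $q$ if $f_p(y)=h(q)$ for some $y$. By Lemma~\ref{lem:formula}(a), the set reached from a pigeon at least doubles at each step until its size exceeds $N/3$. So any set of at least $2N/3$ pigeons is reached within $\log N$ steps.

\subsection{The Solution Space of an Instance}

\begin{lemma}\label{lem:blocks}
If every block of $\cI$ has at most $n/4$ variables, then $|\sat(\cI)|\ge2^{n-8N}$.
\end{lemma}

\begin{proof}
Each pigeon occurs in at most one block, and each block contains at most $N/4$ pigeons. Take a matching $\alpha$. If its defect occurs in no block, then $\alpha\in\sat(\cI)$. Otherwise move the defect along a shortest path of the full digraph that leaves its block. The only falsified clause now joins a pigeon of this block to a pigeon outside it. That clause belongs to no block, so $x\in\sat(\cI)$.

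At most $\log N$ pigeons were changed. Thus each $x$ comes from at most $(N2^\ell+1)^{\log N}\le2^N$ matchings.
\end{proof}

Let a block have $t$ variables and solution space $A$. Its characteristic value~\cite{Liu,CLY}, in max--min form, is
\[
\lambda=\max_\mu\min_{y\in A}\sum_{y'\in A}\mu(y')(k-1)^{-\dist(y,y')},
\]
where $\mu$ ranges over distributions on $A$. The local-search bound of those papers is $(2-2/k)^{n'}\prod\lambda^{-1}$. Here the product is over the blocks, and $n'$ variables lie outside them.

\begin{corollary}
For the instances in Lemma~\ref{lem:blocks}, this bound is at least $2^{(1-O(1/k))n}$.
\end{corollary}

\begin{proof}
Summing over $y\in A$ gives $\lambda|A|\le(k/(k-1))^t$. Hence the bound is at least $|\sat(\cI)|(1-1/k)^n$.
\end{proof}

This corollary limits only an analysis that charges $(k-1)^r$ to each ball. To limit the searches themselves, we need an adversary.

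\section{An Adversary for Ball Search}\label{sec:adv}

The adversary is given a unit $\sigma$, a matching $\alpha$ and a reference assignment $\beta$. It keeps an assignment $x$, obtained from $\alpha$ by moves, that extends its answers $\rho$.

The \emph{current view} of an unspent pigeon $p$ is $(Q_p,y)$, where $y$ agrees with $\beta$ on the free variables. The \emph{current digraph} on the unspent pigeons has an arc $p\to q$ if some option of this view is mapped to $h(q)$. A move along the arc uses such an option, so it respects $\rho$.

For each scale $i$, let $U_i$ be the set of unspent pigeons with $\dim Q_p\ge w_i$. Scale $i$ is \emph{available} if $|U_i|\ge10s_i$. The adversary keeps a growing set $P_i$, initially empty, and the \emph{core} at scale $i$ is $C_i=U_i\setminus P_i$. Both $U_i$ and $C_i$ only shrink.

The procedure $\prune(i)$ looks for a nonempty $X\subseteq C_i$ with $|X|\le s_i$ that has fewer than $|X|$ out-neighbors in $C_i\setminus X$. It adds $X$ to $P_i$, and repeats until no such set exists. We then call $C_i$ \emph{expanding}.

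At the start, the adversary runs $\prune(0)$ and moves the defect to $C_0$ along a shortest path of the full digraph. It sets its \emph{resident scale} to $a=0$. It then calls $\settle$, and handles each query by $\answer$ followed by $\settle$. The run \emph{aborts} as soon as the current and tentative views seen so far form a poor family. All ties are broken by a fixed rule.

\begin{algorithm}[H]
\caption{$\answer$}
\begin{algorithmic}[1]
\REQUIRE a free variable $\xi$, owned by pigeon $p$
\IF{$p\in C_a$}
  \STATE let $C=C_a$, and let $G$ be the current digraph on $C$
  \IF{$\dim Q_p>w_a$}
    \STATE run $\prune(a)$, using for $p$ the \emph{tentative view} that results from the answer $x(\xi)$
  \ELSE
    \STATE delete $p$ from $U_a$ and run $\prune(a)$
    \STATE if at least an $\eta_a/2$ fraction of the options of $p$ map into $h(C_a)$, call $p$ \emph{ready}; otherwise add $p$ to $P_a$
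  \ENDIF
  \STATE move the defect along a shortest path of $G$ to the new $C_a$, with one exception: if a ready pigeon is or becomes the defect, it takes a uniformly random option that maps into $h(C_a)$, and the walk ends
\ENDIF
\STATE extend $\rho$ by the present value $x(\xi)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\settle$}
\begin{algorithmic}[1]
\STATE (\emph{check}) if no scale is available, \emph{stop} the run
\STATE let $[a^*,b^*]$ be the highest maximal interval of available scales
\STATE if $a^*=a$, return
\STATE let $J=(a^*)$ if $a^*<a$, and $J=(a+1,\dots,a^*)$ otherwise
\FOR{$j\in J$}
  \STATE run $\prune(j)$
  \STATE move the defect to $C_j$ along a shortest path whose other vertices lie in $C_a$; set $a\leftarrow j$
\ENDFOR
\STATE go to line 1
\end{algorithmic}
\end{algorithm}

We call one execution of the loop in $\settle$ a \emph{relocation}.

\begin{lemma}[Few Pigeons Are Pruned]\label{lem:prune}
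Suppose that the run has not aborted, and that $|U_i|\ge8s_i$ at every addition to $P_i$ so far. Then, for each scale $j\ge i$, fewer than $s_j/\sigma$ members of $P_i$ were added with a view of dimension at least $w_j$. In particular, $|P_i|<s_i/\sigma$.
\end{lemma}

\begin{proof}
We use induction on the additions. Just after an addition, $|P_i|<2s_i$. For each pruned set $X$, take the out-neighbors that it had in $C_i\setminus X$ when it was pruned. Their union $W$ has size at most $|P_i|$. Hence $Y=C_i\setminus W$ has at least $4s_i$ elements.

Choose $H\subseteq h(Y)$ of size $s_j$. A pruned pigeon had no option into $H$ when it was pruned. A pigeon added in line 7 of $\answer$ had dimension $w_i$, so it matters only for $j=i$. Less than an $\eta_i/2$ fraction of its options went into $H$. Thus every pigeon counted in the statement has had a $(j,H)$-poor view. Since the run has not aborted, there are fewer than $s_j/\sigma$ of them.
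\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
Until the run stops or aborts, all required paths exist. The initial path and each path in $\settle$ have length at most $\log N$. At every check, $C_a$ is expanding, it contains the defect, and $\rho$ is not decided.
\end{lemma}

\begin{proof}
We use induction on the checks. We also prove that each $|U_i|$ falls by at most $s_i$ between consecutive checks.

Initially $|C_0|\ge2N/3$ by Lemma~\ref{lem:prune}, so the initial path has length at most $\log N$. It spends no pigeon of $C_0$, and all scales are available at the first check.

Consider a call to $\answer$. Scale $a$ was available at the last check, so Lemma~\ref{lem:prune} applies. If $p\notin C_a$, the core and its arcs do not change, and each $U_i$ loses at most $p$.

Otherwise $C\setminus C_a\subseteq P_a\cup\{p\}$ has at most $s_a$ elements. Suppose that it contains the defect, and let $X$ be the set reachable from the defect in $G$ without entering $C_a$. The old core was expanding, so $X$ has an out-neighbor in $C\setminus X$. This neighbor lies in $C_a$, which gives the path.

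Only pigeons outside the new core are spent. If $p$ remains in the core, its answer is therefore the tentative one. If it does not, its answer affects no arc of the core. In both cases the new core is expanding. By Lemma~\ref{lem:prune}, $U_j$ loses fewer than $s_j/\sigma+1\le s_j$ pigeons for $j\ge a$. For $j<a$ it loses at most $s_a\le s_j$.

Now consider a relocation. Each scale that it uses is available now, or lies in the interval $[a^*,b^*]$ of the previous check. So each has $|U_j|\ge9s_j$ at the start. The relocation has at most $m+1$ paths, and $(m+1)\log N\le s_m$. Hence $|U_j|\ge8s_j$ as long as the paths have the claimed length.

For one step from $a$ to $j\le a+1$, Lemma~\ref{lem:prune} gives $|C_j|\ge4s_j\ge s_a$. By expansion, the defect reaches more than $s_a$ pigeons of $C_a$ within $\log s_a+1$ steps. One of them has an arc into $C_j$. Otherwise all their views would be $(a,H)$-poor for a common $H\subseteq h(C_j)$, and the run would have aborted. So the path has length at most $\log N$. It spends no pigeon of $C_j$, which stays expanding.

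Finally, the defect has at least $w_0>3$ free variables. By~\eqref{eq:defect}, $\rho$ falsifies no clause. A clause falsified by $x$ survives in $F|\rho$ with more than three literals. So $\rho$ is not decided.
\end{proof}

The move of a ready pigeon is \emph{random}, and all other moves are \emph{forced}. Let $S'$ consist, for every spent pigeon, of its variables that were free when it moved. Let $S$ be $S'$ together with all variables that are still free. Outside $S$, the answers agree with $\alpha$.

\begin{lemma}[Move Count]\label{lem:count}
In every run:
\begin{enumerate}
\item at most $40s_j$ random moves are made at scale $j$;
\item at most $N/(5\sigma)$ moves are forced;
\item $|S'|\le11c\sigma N$, and if the run stops, then $|S|\le15c\sigma N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ the first claim follows from $N=16s_0$. For $j\ge1$, the procedure $\answer$ runs at scale $j$ only after scale $j-1$ has become unavailable. All pigeons that it moves at scale $j$ belonged to $U_{j-1}$ at that moment. There are fewer than $10s_{j-1}=40s_j$ of them.

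A pigeon with a forced move in $\answer$ was just added to $P_a$. Label it by the largest scale $j$ such that the view used for this addition had dimension at least $w_j$. It had at most $w_{j+1}$ free variables when it moved. Summing Lemma~\ref{lem:prune} over $a\le j$ shows that at most $(j+1)s_j/\sigma$ pigeons receive label $j$.

Each relocation is caused by a scale becoming unavailable. So the relocations and the initial path spend at most $((m+1)^2+1)\log N\le s_m/\sigma$ pigeons. Give them label $m$, noting that $\ell<w_{m+1}$. The number of forced moves is now at most $\sum_j(j+2)s_j/\sigma\le N/(5\sigma)$. Since $s_jw_{j+1}=c\sigma N2^{-j}/8$, we also get
\[
|S'|\le\sum_j\Bigl(40+\frac{j+2}2\Bigr)s_jw_{j+1}\le11c\sigma N .
\]
If no scale is available, the unspent pigeons have at most $w_0N+\sum_j10s_jw_{j+1}\le4c\sigma N$ free variables.
\end{proof}

\section{The Lower Bound}

We now prove Theorems~\ref{thm:ball} and~\ref{thm:cover}. Fix a search tree $T$ for $B(z,r)$, and assume for now that $0\le r\le n/2-100cN$. We may cut every branch at its $(r+1)$st flip. Put
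\[
\delta=\frac{r+100cN}{n},\qquad \sigma=\lceil1/\delta\rceil,\qquad \nu=\nu_{z,\delta}.
\]
Then $1\le\delta\sigma\le3/2$ and $1-\delta\ge4^{-\delta}$.

Run the adversary down $T$ with reference $\beta=z$, starting from each matching $\alpha$ in Lemma~\ref{lem:formula}(b). These matchings lie outside the ball. This will make a typical run exhaust the radius before the adversary has to stop. The \emph{mass} of a run is $\nu(\alpha)$ times the probability of its random moves. The total mass is at least $2^{-7N}$.

A run ends when it aborts, stops, or reaches a leaf. If it does not abort, Lemma~\ref{lem:correct} shows that any leaf it reaches has exactly $r+1$ flips.

\subsection{Auditing the Cost of the Moves}

Let $u$ be the number of flips of $\alpha$ in $S$ at the end of the run.

\begin{lemma}[Domination]\label{lem:dom}
For every node $v$ of $T$ and every $\theta>0$,
\[
\sum_{\text{runs ending at }v}\operatorname{mass}\cdot\frac{\theta^{u}}{(1-\delta+\delta\theta)^{|S|}}\le2^{34cN}\nu(v).
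\]
\end{lemma}

\begin{proof}
The \emph{record} of a run lists the spent pigeons. It gives the scale of each random move and the dimension at each forced move.

We first count the records. To describe the random moves, use a prefix code with $j+2$ bits for a pigeon moved randomly at scale $j$, and one bit for any other pigeon. Since $\sum_j40js_j\le10N/9$, this takes at most $4N$ bits. The forced moves involve at most $N/\sigma$ pigeons, with positive dimensions of sum at most $11c\sigma N$. There are at most $2^N(11ec\sigma^2)^{N/\sigma}\le2^{20N}$ possibilities for these. So at most $2^{24N}$ records occur.

Fix a record that occurs at $v$. Together with the order of queries on the path to $v$, it determines $S'$ and $S$. Let $g_p$ be the number of flips of $v$ among the variables of $p$ in $S'$, and let $g=\sum_pg_p$.

A random move at scale $j$ chooses five of $w_j$ positions to be flips. It chooses uniformly from at least $(\eta_j/2)(w_j/5)^5$ possibilities. At most $w_j^{5-g_p}$ of these are consistent with $v$. Since $w_j\ge1/\delta$, the conditional probability of a consistent choice is at most $10^5\,4^j\delta^{g_p}$. The product of the factors $10^5\,4^j$ over all random moves is at most $2^{20N}$.

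The forced moves contribute at most $N/\sigma+\ell\log N\le2\delta N$ to $g$, where the second term accounts for the initial path. Also $\delta^{-2\delta N}\le2^{2N}$. Hence, for each $\alpha$, the probability of ending at $v$ with this record is at most $2^{22N}\delta^g$.

This probability is zero unless $\alpha$ extends the restriction $v_0$ of $v$ to the complement of $S$. Summing over all such $\alpha$ gives
\[
\sum_\alpha\nu(\alpha)\theta^u=\nu(v_0)(1-\delta+\delta\theta)^{|S|}.
\]
On the other hand,
\[
\nu(v)\ge\nu(v_0)\,\delta^g(1-\delta)^{|S'|}\ge\nu(v_0)\,\delta^g\,2^{-33cN}.
\]
So one record contributes at most $2^{(33c+22)N}\nu(v)$. Summing over the records proves the lemma.
\end{proof}

\subsection{Combination of the Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
A run can abort only at a poor node. By Lemma~\ref{lem:dom} with $\theta=1$ and Lemma~\ref{lem:formula}(c), the aborted runs have mass at most $2^{(34c-c^2)N}$.

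We have $\sum_v\nu(v)\le n+1$. So, for each $\theta\in\{2,1/2\}$, the runs in which the fraction in Lemma~\ref{lem:dom} exceeds $2^{35cN}$ have mass at most $(n+1)2^{-cN}$. Discard these runs and the aborted ones. Mass at least $2^{-7N-1}$ remains. Since $1+\delta\le2^{2\delta}$ and $1-\delta/2\le2^{-\delta/2}$, every remaining run satisfies
\begin{equation}\label{eq:typical}
\tfrac12\delta|S|-35cN\le u\le2\delta|S|+35cN .
\end{equation}

The last node $v$ has $\dist(\alpha,z)-u+g$ flips, where $0\le g\le5N+\ell\log N\le6N$. Suppose that the run stopped. Then $\delta|S|\le23cN$ by Lemma~\ref{lem:count}, and $u\le81cN$ by~\eqref{eq:typical}. Thus $v$ has at least $r+(19c-3)N>r+1$ flips, which is impossible.

Every remaining run therefore ends at a leaf with $r+1$ flips. This gives $u\le101cN$, and then $\delta|S|\le272cN$ by~\eqref{eq:typical}. The leaf has at most $|S|$ free variables, so
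\[
\nu(v)\le\delta^r(1-\delta)^{n-r}\,4^{\delta|S|}\le\frac{2^{544cN}}{|B(z,r)|}.
\]
The last step holds because each point of the ball has measure at least $\delta^r(1-\delta)^{n-r}$. By Lemma~\ref{lem:dom} with $\theta=1$, such a leaf receives mass at most $2^{578cN}/|B(z,r)|$. Hence $T$ has at least $2^{-579cN}|B(z,r)|$ leaves.

Finally, suppose that $r>r'=n/2-100cN$. A search tree for $B(z,r)$ is also one for $B(z,r')$. Since $r'\ge n/4$, comparing consecutive binomial coefficients gives $|B(z,r')|\ge2^n3^{-100cN}/(n+1)$. In all cases, $T$ has at least $2^{-800cN}|B(z,r)|$ leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Lemma~\ref{lem:blocks} gives $\sum_j|B_j|\ge2^{n-8N}$. Apply the bound just proved to each $B_j$.
\end{proof}

\section{Generalize to Interleaved Searches}

\subsection{Overview}\label{sec:overview}

We first explain what a cover node can express.

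If the parent ball is the whole cube, condition~\eqref{eq:cover} says exactly that the children cover the extensions of $\rho$ that satisfy $\cI$. This includes the generalized covering codes of~\cite{MTY,Liu,CLY}. If $\cI$ is empty and $\rho$ has at most $r$ flips, the triangle inequality shows that any cover of the extensions of $\rho$ in the parent ball is allowed.

A step of Moser and Scheder~\cite{MS} on a formula of width $j$ takes $t$ disjoint clauses falsified by the center. It produces new centers and lowers the radius by about $t-2t/j$. For every assignment satisfying these clauses, some new center is closer by at least that amount. This is condition~\eqref{eq:cover} with one-clause blocks. Their parameter $t$ is large, and for $t\ge k$ and $j\ge4$ these steps have total weight $O(n/k)$ on a path.

Enumeration of block assignments and unit propagation are forms of branching. So is trying each literal of a clause in turn. For this, set the earlier literals to false in the later branches and restrict the subsearches accordingly. The $3$-SAT routines at the bottom of the recursions in~\cite{Liu,CLY} start at decided nodes, which we treat as leaves.

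Thus, for fixed large $k$, the executions of~\cite{DGH,MS,Liu,CLY} on $F$ give search graphs with $\tau=O(n/k)$. Their size is at most the running time multiplied by a polynomial in $n$.

\subsection{Counting the Costs}

Fix a search graph as in Theorem~\ref{thm:graph}. The center can now change, so we use the adversary with reference $\beta=\alpha$ and unit $\sigma=\lceil\log\ell\rceil$. Every view that it sees has the form $(Q,\alpha_p)$. By Lemma~\ref{lem:formula}(b,d), there are at least $2^{n-7N-1}$ matchings for which it can never abort. We use only these, and fix the random moves arbitrarily.

Outside the initial path, each move changes five bits. So all moves together change at most $6N$ bits of $x$. At a branch node the adversary answers the query. At a cover node it uses the next lemma and leaves its own state unchanged.

\begin{lemma}[Cost of a Cover Node]\label{lem:covernode}
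At a cover node of weight $\omega$, some child satisfies $\exc_{z_j,r_j}(x)\le\exc_{z,r}(x)+10\omega$.
\end{lemma}

\begin{proof}
A clause of $F|\rho$ that contains one free variable of a pigeon contains all of them. So each pigeon occurs in at most one block. If the defect occurs in none, then $x$ satisfies $\cI$ by~\eqref{eq:defect}, and~\eqref{eq:cover} applies to $x$.

Otherwise the block of the defect contains at most $2b$ pigeons, where $2b\le2n/k^4\le N/\ell^2\le s_a$. Since $C_a$ is expanding, a shortest path that leaves the block has length at most $\log(2b)+1=\omega$. Let $x'$ be the assignment that would result from moving along this path. It extends $\rho$, and it satisfies $\cI$ as in Lemma~\ref{lem:blocks}. Moreover, $\dist(x,x')\le5\omega$.

Choose the child that~\eqref{eq:cover} gives for $x'$. Passing between $x$ and $x'$ changes each of the two excesses by at most $5\omega$.
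\end{proof}

\subsection{The Lower Bound on Size}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The excess of $x$ is zero at the root. By Lemma~\ref{lem:covernode} and the bound on the moves, it never exceeds $6N+10\tau$. A run ends at a node $(\rho,z,r)$ in one of two ways.

If it stops, then $\rho$ has at most $15c\sigma N$ free variables. The matching $\alpha$ is within distance $6N$ of an extension of $\rho$.

Otherwise it ends at a leaf, which has more than $r$ flips by Lemma~\ref{lem:correct}. Then $x$ differs from $z$ on fewer than $6N+10\tau$ free variables. So $\alpha$ is within distance $12N+10\tau$ of the assignment that extends $\rho$ by $z$.

A ball of radius $t\ge N$ has at most $(e\ell)^t$ points. Hence one node is the end of the run for at most $2\cdot2^{15c\sigma N}(e\ell)^{12N+10\tau}$ matchings. We have used at least $2^{n-7N-1}$ matchings, and $\sigma=O(\log k)$. The graph therefore has at least $2^{n-O((N+\tau)\log k)}$ nodes.
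\end{proof}

\begin{thebibliography}{HSSW02}
\small

\bibitem[AHI05]{AHI} M. Alekhnovich, E. A. Hirsch and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. \emph{J. Automated Reasoning} 35, 2005.

\bibitem[AYZ95]{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42(4), 1995.

\bibitem[BI13]{BI} C. Beck and R. Impagliazzo. Strong ETH holds for regular resolution. \emph{STOC}, 2013.

\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BT16]{BT} I. Bonacina and N. Talebanfard. Improving resolution width lower bounds for $k$-CNFs with applications to the Strong Exponential Time Hypothesis. \emph{Inform. Process. Lett.} 116:120--124, 2016.

\bibitem[BW01]{BW} E. Ben-Sasson and A. Wigderson. Short proofs are narrow---resolution made simple. \emph{J. ACM} 48(2), 2001.

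\bibitem[CLY26]{CLY} B. Cui, S. C. Liu and Y. Yu. Improved deterministic algorithms for $k$-SAT: Generalization of chains and recurrence proof. arXiv preprint, November 2026.

\bibitem[DGH+02]{DGH} E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan and U. Sch\"oning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. \emph{Theoret. Comput. Sci.} 289(1):69--83, 2002.

\bibitem[Hir00]{Hir} E. A. Hirsch. SAT local search algorithms: Worst-case study. \emph{J. Automated Reasoning} 24, 2000.

\bibitem[HSSW02]{HSSW} T. Hofmeister, U. Sch\"oning, R. Schuler and O. Watanabe. A probabilistic 3-SAT algorithm further improved. \emph{STACS}, 2002.

\bibitem[KKN26]{KKN} T. Koana, S. Kumabe and J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

\bibitem[Liu18]{Liu} S. C. Liu. Chain, generalization of covering code, and deterministic algorithm for $k$-SAT. \emph{ICALP}, 2018.

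\bibitem[LY20]{LY} A. Lincoln and A. Yedidia. Faster random $k$-CNF satisfiability. \emph{ICALP}, 2020.

\bibitem[Mot94]{Mot} R. Motwani. Average-case analysis of algorithms for matchings and related problems. \emph{J. ACM} 41(6), 1994.

\bibitem[MS11]{MS} R. A. Moser and D. Scheder. A full derandomization of Sch\"oning's $k$-SAT algorithm. \emph{STOC}, 2011.

\bibitem[MTY13]{MTY} K. Makino, S. Tamaki and M. Yamamoto. Derandomizing the HSSW algorithm for 3-SAT. \emph{Algorithmica} 67(2):112--124, 2013.

\bibitem[Ope26]{OAI} OpenAI. The Exponential Time Hypothesis is false. Manuscript, October 2026.

\bibitem[PI00]{PI} P. Pudl\'ak and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. \emph{SODA}, 2000.

\bibitem[PST17]{PST} P. Pudl\'ak, D. Scheder and N. Talebanfard. Tighter hard instances for PPSZ. \emph{ICALP}, 2017.

\bibitem[Sch99]{Sch} U. Sch\"oning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. \emph{FOCS}, 1999.

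\bibitem[ST20]{ST} D. Scheder and N. Talebanfard. Super Strong ETH is true for PPSZ with small resolution width. \emph{CCC}, 2020.

\end{thebibliography}

\appendix

\section{Steering One Pigeon}

Mark each point of $\{0,1\}^\ell$ independently with probability $\eta$. Fix $10\le d\le\ell$ and put $D=\lfloor\eta\binom d5/32\rfloor$. Call a view of dimension $d$ \emph{sparse} if less than an $\eta/2$ fraction of its options are marked. By the Chernoff bound,
\begin{equation}\label{eq:chernoff}
\Pr[\text{a given view is sparse}]\le e^{-\eta\binom d5/8}\le e^{-4D}.
\end{equation}

Fix $0<\delta\le1/2$. For a subcube $Q$ of dimension $d$, let $\Psi_d(Q)=1$ if some view $(Q,y)$ is sparse, and $\Psi_d(Q)=0$ otherwise. For a larger subcube put
\[
\Psi_d(Q)=\max\bigl\{(1-\delta)\Psi_d(Q_0)+\delta\Psi_d(Q_1)\bigr\},
\]
where $(Q_0,Q_1)$ ranges over the ordered splits of $Q$ along one variable. This is the best chance of reaching a $d$-dimensional subcube with a sparse view. The player knows all the marks, and chooses both the next variable and its more likely value.

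\begin{lemma}[Steering]\label{lem:steer}
If $d\ge1/\delta$ and $\delta D\ge100d$, then $\mathbb E\,\Psi_d(\{0,1\}^\ell)\le e^{-\delta D/4}$.
\end{lemma}

\begin{proof}
Let $E_j$ and $V_j$ be the mean and variance of $\Psi_d$ on a subcube of dimension $j$. For $d\le j\le D$, a union bound over subcubes and base points gives $E_j\le3^j2^de^{-4D}\le e^{-2D}$. This settles the case $\ell\le D$.

We use the Efron--Stein inequality~\cite[Theorem 3.1]{BLM}. For a function $Z$ of independent inputs, it states that $\operatorname{Var}Z\le\mathbb E\sum_y(Z-Z^{(y)})_+^2$. Here $Z^{(y)}$ is obtained by resampling input $y$.

Fix the marks and an optimal strategy on a subcube of dimension $j$. The strategy partitions it into $d$-dimensional subcubes $R$. These are reached with probabilities $p_R\le(1-\delta)^{j-d}$ that sum to one. Resampling a mark in $R$ lowers $\Psi_d$ by at most $p_R$, because the same strategy can still be played. Hence
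\[
V_j\le2^d(1-\delta)^{j-d}\le4^de^{-\delta j}.
\]

In dimension $j+1$, the value is a maximum of $2(j+1)$ random variables. Each has mean $E_j$ and variance at most $V_j$. Bounding the largest deviation by the root of the sum of squares gives
\[
E_{j+1}\le E_j+\sqrt{2(j+1)V_j}.
\]
For $j\ge D$, put $t=\delta j\ge100d$. Then $j\le td\le t^2$, so $2(j+1)\le e^{0.1t}$, and $4^d\le e^{0.02t}$. The increment is thus at most $e^{-0.44\delta j}$. Summing over $j\ge D$,
\[
E_\ell\le e^{-2D}+\frac3\delta\,e^{-0.44\delta D}\le e^{-2D}+3d\,e^{-0.44\delta D}\le e^{-\delta D/4}.\qedhere
\]
\end{proof}

\section{Existence of the Hard Formula}\label{app:formula}

This appendix proves Lemma~\ref{lem:formula}. Choose the permutations $\pi_y$ independently and uniformly. We show that each of the four properties fails with probability less than $1/10$.

For a fixed set $H$ of holes, mark the value $y$ of pigeon $p$ if $f_p(y)\in H$. These marks are distributed as independent marks of density $|H|/N$, conditioned on every $y$ being marked for exactly $|H|$ pigeons. This condition has probability at least $(N+1)^{-2^\ell}$. So we may bound the expectation of a nonnegative function using independent marks, at the price of a factor $(N+1)^{2^\ell}=2^{o(N)}$.

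\subsection{Expansion}

The probability that some $t\le N/3$ pigeons have all their neighbors among $2t$ holes is at most
\[
\sum_{1\le t\le N/3}\Bigl[\Bigl(\frac{eN}{t}\Bigr)^3\Bigl(\frac{2t}{N}\Bigr)^{2^\ell}\Bigr]^t\le\sum_{t\ge1}100^{-t}.
\]
The same bound holds with the two sides exchanged. This proves (a).

\subsection{Matchings Near Every Center}

Put $\gamma=\ell^{-3}$. Call $p$ \emph{unsuitable} for $H$ if some Hamming sphere in $\{0,1\}^\ell$, of radius between $7$ and $\ell-7$, has less than a $|H|/(2N)$ fraction of its points mapped into $H$. For $|H|\ge\gamma N$ and independent marks, this has probability at most
\[
\ell2^\ell e^{-\gamma\binom\ell7/8}=e^{-\Omega(\ell^4)}.
\]
There are at most $4^N$ pairs consisting of a set of holes and a set of pigeons. So, with probability $1-o(1)$, every $H$ of size at least $\gamma N$ has fewer than $\gamma N$ unsuitable pigeons. We deduce (b) from this fact and (a).

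Draw $x$ from $\nu=\nu_{z,\delta}$, and first reveal only the distances $t_p=\dist(x_p,z_p)$. Each lies outside $[7,\ell-7]$ with probability $\varepsilon\le2e^{-\delta\ell/8}$. By Cauchy--Schwarz, conditioning on this interval changes its mean by at most $2\sqrt{\delta\ell\varepsilon}\le1$. Chebyshev's inequality now shows that, with probability at least $2^{-N-1}$, all $t_p$ lie in the interval and $|\sum_pt_p-\delta n|\le2N$.

Given such distances, the values $x_p$ are independent and uniform on their spheres. Reveal them one at a time. Suppose that there has been no collision, so that $t$ pigeons are unrevealed and $t$ of the $N$ holes are vacant. If $t\ge\gamma N$, reveal a pigeon that is not unsuitable for the vacant set. It lands in a vacant hole with probability at least $t/(2N)$. So, with probability at least $N!/(2N)^N\ge(2e)^{-N}$, all but $\gamma N$ pigeons are placed in distinct holes.

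We complete this partial matching by augmenting paths. Suppose that $t$ pigeons are unmatched. Grow alternating paths from them, and separately from the vacant holes. By (a), within $\log(N/t)+1$ rounds each search finds an augmenting path or reaches more than $N/2$ pigeons. In the latter case the two searches meet. So some augmenting path contains at most $2\log(N/t)+3$ pigeons. Summing over $t\le\gamma N$, we change at most
\[
\gamma N\bigl(2\log(e/\gamma)+3\bigr)\le N/\ell^2
\]
pigeons, and hence at most $N/\ell$ bits.

The resulting matching $\alpha$ has $|\dist(\alpha,z)-\delta n|\le3N$ and $\nu(\alpha)\ge\ell^{-N/\ell}\nu(x)$. It arises from at most $2^N2^{N/\ell}$ assignments $x$. These matchings therefore have measure at least
\[
2^{-N-1}(2e)^{-N}\,2^{-N}(2\ell)^{-N/\ell}\ge2^{-7N}.
\]

\subsection{Poor Nodes}

For a unit $\sigma$ and a scale $i$, put $\Lambda=c^3\sigma4^i$. With $\eta=\eta_i$ and $d\ge w_i$, the number $D$ of the previous appendix satisfies
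\begin{equation}\label{eq:D}
D\ge\frac{\eta_id^5}{2\cdot10^5}\ge\frac{c^4\sigma^44^i}{32\cdot10^5}\,d\ge4\sigma\Lambda d .
\end{equation}
Note also that $\Lambda s_i/\sigma=c^3N/16$.

Fix $\delta$ and $\sigma$ as in (c). Fix a scale $i$, a set $H$ of $s_i$ holes, and a set $A$ of $\lceil s_i/\sigma\rceil$ pigeons. Using the marks of pigeon $p$, define
\[
M_p(Q)=\sum_{d=w_i}^{\dim Q}\Psi_d(Q),\qquad Z_{\delta,i,H,A}=\prod_{p\in A}2M_p(\{0,1\}^\ell).
\]

Walk down any decision tree with an input drawn from $\nu_{z,\delta}$. By the definition of $\Psi_d$, each $M_p(Q_p)$ is a nonnegative supermartingale. Freeze it when it first reaches $1/2$ or more. A query affects only one pigeon, so the product of the frozen processes over $p\in A$ is also a supermartingale.

If $Q_p$ or one of its halves has an $(i,H)$-poor view, then $M_p(Q_p)\ge1-\delta\ge1/2$. By Markov's inequality, the probability that this happens during the walk for every $p\in A$ is at most $Z_{\delta,i,H,A}$. A walk visits at most $n+1$ nodes. Therefore
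\[
\sum_{v\text{ poor}}\nu_{z,\delta}(v)\le(n+1)\sum_{i,H,A}Z_{\delta,i,H,A}.
\]
The right side depends on neither the center nor the tree.

With independent marks, Lemma~\ref{lem:steer} and~\eqref{eq:D} give
\[
\mathbb E\bigl[2M_p(\{0,1\}^\ell)\bigr]\le2\sum_{d\ge w_i}e^{-\Lambda d}\le e^{-\Lambda}.
\]
So $(n+1)\sum Z_{\delta,i,H,A}$, summed also over the at most $n$ values of $\delta$, has expectation at most $2^{o(N)}4^Ne^{-c^3N/16}$. Markov's inequality proves (c).

\subsection{Poor Assignments}

Let $\sigma=\lceil\log\ell\rceil$, and fix $\alpha$, $i$ and $H$. At most $\ell^d$ subcubes of dimension $d$ contain $\alpha_p$. With independent marks, \eqref{eq:chernoff} and~\eqref{eq:D} show that $p$ has an $(i,H)$-poor view $(Q,\alpha_p)$ with probability at most
\[
\sum_{d\ge w_i}\ell^de^{-16\sigma\Lambda d}\le e^{-\Lambda}.
\]
These events are independent for different pigeons. A union bound over $i$, $H$ and $A$ shows that the family of views of $\alpha$ is poor with probability at most $2^{o(N)}4^Ne^{-c^3N/16}$. Averaging over $\alpha$ and applying Markov's inequality proves (d), and completes the proof of Lemma~\ref{lem:formula}.

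\end{document}
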